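\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theo}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\theoremstyle{definition}
\newtheorem{defin}{Definition}
\newtheorem{rem}{Remark}
\newtheorem{ex}{Example}

\title{Common Belief in Choquet Rationality: A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Dominiak and Schipper (2019) characterize Choquet rationalizability in finite strategic games by Choquet rationality and common belief in Choquet rationality, level by level and in the limit. Their theorem takes place in the universal type space for continuous capacities on measurable spaces. We give a short proof that includes the existence of this space. One recursion codes each type by its action and a binary sequence. The solution of the recursion is the morphism into the universal space, and the morphism is unique because the solution is. The characterization then follows by transporting beliefs from types to actions and back. The only theorem used without proof is the monotone class theorem. The argument also applies when capacities are required to be convex, concave, or additive.
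\end{abstract}

\section{Introduction}

This note concerns finite games whose players evaluate actions by Choquet integrals. We reprove the main result of Dominiak and Schipper (2019, Theorem 6). In the universal measurable type space with continuous capacities, the actions played under Choquet rationality and common belief in Choquet rationality are exactly the Choquet rationalizable ones, and the corresponding equality holds at every finite level. Most of the difficulty lies in obtaining the universal space, so we construct it from scratch. The closest antecedent of our construction is that of Heifetz and Samet (1998) for probability measures.

Choquet expected utility (Schmeidler, 1989) models ambiguity by dropping the additivity of beliefs. Epstein (1997) extended the rationalizability of Bernheim (1984) and Pearce (1984) to general preferences, with an epistemic foundation in the topological type space of Epstein and Wang (1996). Dominiak and Schipper work without topology, and they outline the following route. Continuous capacities yield monotone continuous utility representations. A theorem of Ganguli, Heifetz, and Lee (2016) supplies a universal space of such representations. A categorical argument converts it into a universal space of capacities. The characterization is then derived with the help of necessitation, monotonicity, and conjunction of belief.

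Our route is more direct. We list countably many questions of the form ``does your capacity of this event exceed this rational number?'' The list is arranged so that each event refers only to the opponents' actions and their answers to \emph{earlier} questions. A type's answers are then determined by an ordinary recursion. The sequences that occur form the universal space, and any morphism into this space solves the same recursion. We need no utility representations, no formal language, and no tower of spaces of higher-order beliefs. For the characterization we borrow a familiar device from probabilistic game theory, a finite type space whose types are the actions themselves (see Brandenburger and Dekel, 1987, and Friedenberg and Keisler, 2021).

Sections 2 and 3 contain the definitions and three elementary lemmas. Section 4 proves the theorem and compares the proof with earlier ones. Section 5 adds ambiguity attitudes.

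\section{Decision Theoretic Preliminaries}

Measurable sets are called \emph{events}. Finite sets carry the discrete $\sigma$-algebra, products the product $\sigma$-algebra, and subsets the trace $\sigma$-algebra.

\begin{defin}[Continuous capacity]
A \emph{capacity} on a measurable space $\Omega$ is a real function $\nu$ on events that is monotone under inclusion and has $\nu(\emptyset)=0$ and $\nu(\Omega)=1$. It is \emph{continuous} if $\nu(E_n)\to\nu(E)$ whenever $E_n\uparrow E$ or $E_n\downarrow E$.
\end{defin}

On a finite set continuity is automatic. Let $\mathcal C(\Omega)$ be the set of continuous capacities, with the $\sigma$-algebra generated by the evaluations $\nu\mapsto\nu(E)$. Thus a map $t\mapsto\nu_t$ into $\mathcal C(\Omega)$ is measurable if and only if $t\mapsto\nu_t(E)$ is measurable for every event $E$.

If $f:\Omega\to\Omega'$ is measurable and $\nu\in\mathcal C(\Omega)$, the \emph{image} $f_*\nu$ is given by $f_*\nu(F)=\nu(f^{-1}(F))$. It belongs to $\mathcal C(\Omega')$, since preimages preserve inclusions, unions, and intersections.

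\begin{defin}[Belief]
A capacity $\nu$ \emph{believes} an event $E$ if
\begin{equation}\label{bel}
\nu(F)=\nu(F\cap E)\quad\text{for every event }F.
\end{equation}
\end{defin}

Dominiak and Schipper use the condition that $\nu((\Omega\setminus E)\cup G)=\nu(G)$ for all events $G\subseteq E$. The two are equivalent. Theirs is the case $F=(\Omega\setminus E)\cup G$ of \eqref{bel}. It implies \eqref{bel} by monotonicity, because $F\cap E\subseteq F\subseteq(\Omega\setminus E)\cup(F\cap E)$.

\begin{lem}\label{image}
Let $f:\Omega\to\Omega'$ be measurable, and let $E\subseteq\Omega$ and $E'\subseteq\Omega'$ be events with $f(E)\subseteq E'$. If $\nu\in\mathcal C(\Omega)$ believes $E$, then $f_*\nu$ believes $E'$.
\end{lem}

\begin{proof}
For any event $F\subseteq\Omega'$, the sets $f^{-1}(F)$ and $f^{-1}(F\cap E')$ have the same intersection with $E$. By \eqref{bel} they have the same capacity.
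\end{proof}

The \emph{monotone class theorem} says that if a family of sets contains an algebra $\mathcal K$ and is closed under limits of increasing and of decreasing sequences, then it contains the $\sigma$-algebra generated by $\mathcal K$ (Billingsley, 1995, Theorem 3.4).

\begin{lem}\label{mono}
Let $\mathcal K$ be an algebra that generates the $\sigma$-algebra of $\Omega$.
\begin{itemize}
\item[(a)] Two continuous capacities that agree on $\mathcal K$ are equal.
\item[(b)] A map $t\mapsto\nu_t$ from a measurable space into $\mathcal C(\Omega)$ is measurable if $t\mapsto\nu_t(K)$ is measurable for all $K\in\mathcal K$.
\item[(c)] A continuous capacity $\nu$ believes an event $E$ if $\nu(K)=\nu(K\cap E)$ for all $K\in\mathcal K$.
\end{itemize}
\end{lem}

\begin{proof}
In each case, consider the events having the property that is assumed of the members of $\mathcal K$. By continuity this family is closed under monotone limits; in (b) we also use that pointwise limits of measurable functions are measurable. Hence it contains every event.
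\end{proof}

\section{Choquet Rationalizability}

Throughout, $I$ is a nonempty finite set of players. Player $i$ has a nonempty finite action set $A_i$ and a payoff function $v_i:\prod_j A_j\to\mathbb R$, which is her utility of the outcome. The subscript $-i$ denotes the product over $j\ne i$, both for sets and for maps.

The Choquet integral of a function $g$ on $A_{-i}$ with values $x_1>\dots>x_n$ is
\[
\int g\,d\nu=x_n+\sum_{l<n}(x_l-x_{l+1})\,\nu(\{g\ge x_l\}).
\]
It is a measurable function of $\nu\in\mathcal C(A_{-i})$. An action is a \emph{Choquet best response} to $\nu$ if it maximizes $a\mapsto\int v_i(a,\cdot)\,d\nu$ over $A_i$.

\begin{defin}[Choquet rationalizability]\label{rat}
For $k\ge1$ and $i\in I$, set recursively
\begin{align*}
C_i^k&=\{\nu\in\mathcal C(A_{-i}):\nu\text{ believes }R_{-i}^m\text{ for all }1\le m<k\},\\
R_i^k&=\{a\in A_i: a\text{ is a Choquet best response to some }\nu\in C_i^k\}.
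\end{align*}
The actions in $R_i^\infty=\bigcap_k R_i^k$ are \emph{Choquet rationalizable}.
\end{defin}

One capacity can justify an action at all the levels that it survives.

\begin{lem}\label{witness}
For each $i\in I$ and $a\in A_i$ there is $\nu_i^a\in\mathcal C(A_{-i})$ such that, whenever $a\in R_i^k$, we have $\nu_i^a\in C_i^k$ and $a$ is a Choquet best response to $\nu_i^a$.
\end{lem}

\begin{proof}
The sets $C_i^k$ decrease with $k$. Only finitely many are distinct, since each is specified by a collection of subsets of $A_{-i}$. So if $a$ lies in some $R_i^k$, there is a smallest set among the $C_i^k$ with $a\in R_i^k$. Choose from it a capacity to which $a$ is a Choquet best response. If $a$ lies in no $R_i^k$, choose any capacity.
\end{proof}

\section{Common Belief in Choquet Rationality}

\begin{defin}[Type spaces]
A \emph{capacity type space} $T$ consists, for each $i\in I$, of a nonempty measurable space $T_i$ and measurable maps $s_i:T_i\to A_i$ and $\tau_i:T_i\to\mathcal C(T_{-i})$. A \emph{morphism} $f:T\to T'$ is a family of measurable maps $f_i:T_i\to T_i'$ such that
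\[
s_i'(f_i(t))=s_i(t)\quad\text{and}\quad\tau_i'(f_i(t))=(f_{-i})_*\tau_i(t)\qquad(i\in I,\ t\in T_i).
\]
A capacity type space is \emph{universal} if every capacity type space has exactly one morphism into it.
\end{defin}

Any two universal spaces are isomorphic, because the morphisms between them must compose to the identities.

The \emph{conjecture} of a type $t\in T_i$ is $(s_{-i})_*\tau_i(t)\in\mathcal C(A_{-i})$. The type is \emph{Choquet rational} if $s_i(t)$ is a Choquet best response to its conjecture. It \emph{believes} an event if $\tau_i(t)$ does.

\begin{defin}[Common belief]\label{cb}
For $k\ge1$ and $i\in I$, set recursively
\[
B^kCR_i=\{t\in T_i: t\text{ is Choquet rational and believes }B^mCR_{-i}\text{ for all }1\le m<k\},
\]
and put $CBCR_i=\bigcap_kB^kCR_i$.
\end{defin}

Definitions \ref{rat} and \ref{cb} are those of Dominiak and Schipper with the recursions written out. The latter presupposes that the sets being believed are events, so we include this in the statement.

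\begin{theo}[Dominiak and Schipper, 2019]\label{main}
For every finite game in strategic form:
\begin{itemize}
\item[(i)] Among measurable type spaces with continuous capacities there is a universal one.
\item[(ii)] In it, for all $i\in I$ and $k\ge1$, the set $B^kCR_i$ is an event, and
\[
R_i^k=s_i(B^kCR_i),\qquad R_i^\infty=s_i(CBCR_i).
\]
\end{itemize}
\end{theo}

\subsection{The Universal Capacity Type Space}

\begin{proof}[Proof of Theorem \ref{main}(i)]
\emph{Questions.} Let $Z_i=A_i\times\{0,1\}\times\{0,1\}\times\cdots$, with elements $z=(z^0,z^1,\dots)$. For $n\ge1$, call $K\subseteq Z_{-i}$ an \emph{$n$-cylinder} if membership in $K$ depends only on coordinates $0,\dots,n-1$ of the opponents' sequences. The cylinders form a countable algebra that generates the $\sigma$-algebra of $Z_{-i}$.

List all pairs of a cylinder and a rational number as $(K_i^n,q_i^n)_{n\ge1}$, with repetitions allowed, so that $K_i^n$ is an $n$-cylinder. To do so, start from any list and delay each entry that comes too early by inserting finitely many copies of $(\emptyset,0)$.

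\smallskip
\emph{Codes.} Given a capacity type space $T$, we seek measurable maps $c_i=(c_i^0,c_i^1,\dots):T_i\to Z_i$ such that, for all $i\in I$, $t\in T_i$, and $n\ge1$,
\begin{equation}\label{code}
c_i^0(t)=s_i(t),\qquad c_i^n(t)=1\iff\tau_i(t)\bigl(c_{-i}^{-1}(K_i^n)\bigr)>q_i^n.
\end{equation}
The set $c_{-i}^{-1}(K_i^n)$ is determined by the maps $c_j^m$ with $m<n$, and it is an event if they are measurable. Then \eqref{code} determines $c_i^n$, which is measurable because $\tau_i$ is. By recursion on $n$, system \eqref{code} has exactly one measurable solution. Call $c_i(t)$ the \emph{code} of $t$.

\smallskip
\emph{The space.} Let $U_i$ be the set of those $z\in Z_i$ that are the code of some type of player $i$ in some capacity type space. It is nonempty, as there are spaces with one type per player. From now on we regard each $c_i$ as a measurable map into $U_i$. The sets $K_i^n\cap U_{-i}$ form a countable algebra $\mathcal K_i$ that generates the $\sigma$-algebra of $U_{-i}$.

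If $z=c_i(t)$, then by \eqref{code} the capacity $\nu=(c_{-i})_*\tau_i(t)\in\mathcal C(U_{-i})$ satisfies
\begin{equation}\label{decode}
z^n=1\iff\nu(K_i^n\cap U_{-i})>q_i^n\qquad(n\ge1).
\end{equation}
A real number is determined by the rationals below it, so \eqref{decode} determines $\nu$ on $\mathcal K_i$. By Lemma \ref{mono}(a), $\nu$ depends only on $z$, and not on $T$ or $t$. Define $s_i^*(z)=z^0$ and $\tau_i^*(z)=\nu$.

For $K\in\mathcal K_i$ and rational $q$, \eqref{decode} shows that $\{z\in U_i:\tau_i^*(z)(K)>q\}$ is one of the events $\{z\in U_i:z^n=1\}$. So $\tau_i^*$ is measurable by Lemma \ref{mono}(b). Thus $U=(U_i,s_i^*,\tau_i^*)_{i\in I}$ is a capacity type space, and $c:T\to U$ is a morphism by construction.

\smallskip
\emph{Uniqueness.} Let $f:T\to U$ be any morphism. Then $f_i^0=s_i$. Substituting $z=f_i(t)$ and $\nu=\tau_i^*(z)=(f_{-i})_*\tau_i(t)$ into \eqref{decode} shows that $f$ solves \eqref{code}. Hence $f=c$.
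\end{proof}

\subsection{The Epistemic Characterization}

\begin{proof}[Proof of Theorem \ref{main}(ii)]
Universal spaces are isomorphic, so we may work in $U$.

\smallskip
\emph{Measurability.} The Choquet rational types form an event, since for each of the finitely many actions, rationality amounts to finitely many inequalities between measurable functions of the type. For any event $E\subseteq U_{-i}$, the types $z$ that believe $E$ also form an event. Indeed, by Lemma \ref{mono}(c) they are defined by the countably many equations $\tau_i^*(z)(K)=\tau_i^*(z)(K\cap E)$, $K\in\mathcal K_i$. By induction every $B^kCR_i$ is an event.

\smallskip
\emph{From types to actions and back.} Consider the finite type space with $T_i=A_i$ in which type $a$ plays $a$ and holds the capacity $\nu_i^a$ of Lemma \ref{witness}. Let $c$ be its morphism into $U$. Then
\[
s_i^*\circ c_i=\mathrm{id}_{A_i}\qquad\text{and}\qquad\tau_i^*(c_i(a))=(c_{-i})_*\nu_i^a
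\]
for all $i$, so the conjecture of $c_i(a)$ is $\nu_i^a$. We claim that for all $k\ge1$ and $i\in I$,
\begin{equation}\label{both}
s_i^*(B^kCR_i)\subseteq R_i^k\qquad\text{and}\qquad c_i(R_i^k)\subseteq B^kCR_i.
\end{equation}
Assume this for all players at all levels $m$ with $1\le m<k$. For $k=1$ nothing is assumed.

Let $z\in B^kCR_i$. For each $m<k$, the type $z$ believes $B^mCR_{-i}$, so its conjecture believes $R_{-i}^m$ by Lemma \ref{image} applied to $s_{-i}^*$. The conjecture therefore lies in $C_i^k$. As $z$ is Choquet rational, $s_i^*(z)\in R_i^k$.

Let $a\in R_i^k$. For each $m<k$, the capacity $\nu_i^a$ believes $R_{-i}^m$, so $c_i(a)$ believes $B^mCR_{-i}$ by Lemma \ref{image} applied to $c_{-i}$. As $a$ is a Choquet best response to $\nu_i^a$, the type $c_i(a)$ is Choquet rational. Hence $c_i(a)\in B^kCR_i$, and \eqref{both} is proved.

It follows that
\[
R_i^k=s_i^*(c_i(R_i^k))\subseteq s_i^*(B^kCR_i)\subseteq R_i^k.
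\]
Since $c$ does not depend on $k$, \eqref{both} also gives $s_i^*(CBCR_i)\subseteq R_i^\infty$ and $c_i(R_i^\infty)\subseteq CBCR_i$. The same chain of inclusions yields $R_i^\infty=s_i^*(CBCR_i)$.
\end{proof}

\subsection{Relation to Earlier Proofs}

Three ingredients of part (i) come from Heifetz and Samet (1998): collecting the descriptions of all types in all type spaces, giving each description an image belief, and extending from an algebra by a monotone class argument. Moss and Viglizzo (2004) generalize their method to coalgebras, and Ganguli, Heifetz, and Lee (2016) to preferences; see also Pint\'er (2012) on non-additive beliefs.

Even when applied directly to capacities, that method first builds a language of belief expressions with its semantics, or else a tower of spaces of higher-order beliefs. It then uses one induction to show that morphisms preserve descriptions, and another to show that each point of the constructed space is its own description. Ordering the questions removes these steps. The set $Z_i$ is fixed in advance, and the two inductions are replaced by the substitution that turns \eqref{decode} into \eqref{code}. The general idea of a target in which such recursions have unique solutions is known from corecursive algebras (Capretta, Uustalu, and Vene, 2009).

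In part (ii), mapping a space of actions into the universal space is standard for probabilities. Besides the papers cited in the introduction, see the Type Lift Lemma of Zoble (2025) for Polish action spaces. Lemma \ref{image} is what carries this argument over to capacities, and the limit case requires no conjunction property of belief. Our comparison with Dominiak and Schipper refers to the route outlined in their extended abstract, which omits proofs. We have not consulted their full version or Pint\'er's manuscript.

The following remark and example are not needed for the proof. The remark shows that $U$ is also rich in the sense of belief-completeness, which some authors include in the word ``universal''.

\begin{rem}
The map $(s_i^*,\tau_i^*):U_i\to A_i\times\mathcal C(U_{-i})$ is an isomorphism of measurable spaces. By \eqref{decode}, each coordinate of $z$ is a measurable function of $(s_i^*(z),\tau_i^*(z))$, so only surjectivity needs proof. Given $(a,\nu)$, adjoin to $U_i$ a new measurable point $t$ with action $a$ and capacity $\nu$. Replace the other players' capacities by their images under inclusion. This gives a type space $T$ for which the inclusion $U\to T$ is a morphism. Its composite with $c:T\to U$ is the identity, by universality. Hence $c_{-i}$ is the identity, and $c_i(t)$ has action $a$ and capacity $\nu$.
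\end{rem}

Dominiak and Schipper (2019, Section 4) remark that on any measurable space the capacities believing a given event form a measurable set. This needs a qualification, which is why we verified measurability using the countable algebra $\mathcal K_i$. Their theorem is unaffected.

\begin{ex}[Non-Measurability of Belief]
Let $\Omega$ be uncountable, with the countable and co-countable sets as events. Fix $p\in\Omega$ and put $E=\Omega\setminus\{p\}$. Membership in a measurable set $M\subseteq\mathcal C(\Omega)$ depends only on the values of a capacity at countably many events. Choose distinct $x,y\in E$ that none of these events separates. Let $\mu(F)=1$ if $F$ contains at least two of $x,y,p$, and $\mu(F)=0$ otherwise. This continuous capacity agrees with the point mass $\delta_x$ on those events, so $M$ contains both or neither. But $\delta_x$ believes $E$, whereas $\mu$ does not, since $\mu(\{x,p\})\ne\mu(\{x\})$. So the capacities believing $E$ do not form a measurable set.
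\end{ex}

\section{Common Belief in Ambiguity Attitudes}

A capacity is \emph{convex}, \emph{concave}, or \emph{additive} if
\begin{equation}\label{att}
\nu(E\cup F)+\nu(E\cap F)-\nu(E)-\nu(F)
\end{equation}
is, respectively, nonnegative, nonpositive, or zero for all events $E,F$. These properties model ambiguity aversion, love, and neutrality. Fix one of them, $r_i$, for each player $i$.

Define $R_i^{r,k}$ and $R_i^{r,\infty}$ by running the recursion of Definition \ref{rat} with only those capacities of player $i$ that have property $r_i$. In $U$, define $B^kCR_i^r$ and $CBCR_i^r$ by running the recursion of Definition \ref{cb} with the added requirement that a type's capacity $\tau_i^*(z)$ have property $r_i$.

\begin{cor}
For every finite game, every such profile $r$, and all $i\in I$ and $k\ge1$, we have $R_i^{r,k}=s_i^*(B^kCR_i^r)$ and $R_i^{r,\infty}=s_i^*(CBCR_i^r)$.
\end{cor}

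\begin{proof}
For a continuous capacity, the sign condition on \eqref{att} extends from pairs in $\mathcal K_i$ to all pairs of events, by the monotone class theorem applied to one variable at a time. So the types with property $r_i$ form an event. Lemma \ref{witness} holds for the restricted sets with the same proof. Finally, images preserve property $r_i$, since preimages commute with unions and intersections. Both halves of the induction for \eqref{both} therefore preserve the added requirement, and the proof of Theorem \ref{main}(ii) applies.
\end{proof}

\end{document}
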